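\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
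\newcommand{\swap}{\mathrm{SWAP}}
\newcommand{\hc}{\mathrm{h.c.}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{|}{|}
\DeclarePairedDelimiter\paren{\lparen}{\rparen}
\DeclarePairedDelimiter\bra{\langle}{|}
\DeclarePairedDelimiter\ket{|}{\rangle}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\bO}[1]{O\paren*{#1}}
\newcommand{\bOm}[1]{\Omega\paren*{#1}}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=remark]{remark}
\crefname{fact}{Fact}{Facts}

\title{Hamiltonian Locality Testing via Conjugate Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

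\begin{document}
\maketitle

\begin{abstract}
\noindent
Testing whether a Hamiltonian is $k$-local or $\eps$-far from $k$-local, in
normalized Frobenius norm, takes $\Theta(1/\eps^2)$ total evolution time if the
evolution only runs forward, and $\Theta(1/\eps)$ if it can be reversed. Neither
bound depends on $k$. We ask what happens if the tester cannot reverse the time
evolution operator but can apply its entrywise \emph{complex conjugate}.

We give a tolerant tester with evolution time
$\bO{\frac{(1+\sqrt2)^k}{\eps_2-\eps_1}}$ that uses neither inverse nor
controlled queries. Conjugation therefore restores Heisenberg scaling for every
fixed $k$, and it does the same for certifying an arbitrary Hamiltonian. We also
prove that the factor $(1+\sqrt2)^k$ is optimal up to an absolute constant:
for $\eps\le 3^{-k}$ and sufficiently many qubits, the evolution time is
$\Theta\paren*{(1+\sqrt2)^k/\eps}$. Once $k\ge 2\log_2(1/\eps)$, it is
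$\Theta(1/\eps^2)$ and conjugation gives no advantage.
\end{abstract}

\section{Introduction}

A property tester decides whether an object has a property or is far from having
it, at much less than the cost of learning the object. For an $n$-qubit
Hamiltonian $H$ with $\norm{H}_\infty\le1$, the tester runs the evolution
$e^{-iHt}$ for durations of its choice and is charged their sum, the \emph{total
evolution time}. In \emph{locality testing} it must decide whether $H$ is within
$\eps_1$ of a linear combination of Paulis of weight at most $k$, or at least
$\eps_2$ from every such combination, in normalized Frobenius norm. We call the
case $\eps_1=0$, $\eps_2=\eps$ \emph{intolerant}.

The problem was first studied in~\cite{BCO24}, and then in~\cite{ADG24}.
Kallaugher and Liang~\cite{KL25} introduced Trotterized postselection to solve the
intolerant case in time $O(1/\eps^2)$, and~\cite{KK26} gave a tolerant tester with
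time $\widetilde O((\eps_2-\eps_1)^{-2})$. With reverse evolution the optimal time
drops to $\Theta(1/(\eps_2-\eps_1))$~\cite{KL25}, which is known as Heisenberg
scaling. The gap is real: \cite{GLZ26} and~\cite{ACC26} proved that forward
evolution alone needs time $\Omega(1/\eps^2)$ when $n$ is large. The same two
rates govern \emph{certification}, the problem of testing equality to a known
Hamiltonian~\cite{GJW25,ST25,GLZ26,ACC26}.

There is a third oracle. A remark in~\cite{KL25} notes that their
$\Omega(1/(\eps_2-\eps_1))$ lower bound survives access to the complex conjugate
\[
\overline{e^{-iHt}}=e^{iH\tp t},\qquad t\ge0,
\]
which we call \emph{conjugate evolution}. For discrete unitary oracles,
conjugation is known to be a different resource from
inversion~\cite{Zha25,TWZ25}, and conjugate copies of a state are known to help in
learning~\cite{KWM24}. To our knowledge, nobody has asked whether conjugate
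evolution helps a Hamiltonian tester.

Existing methods do not answer this in either direction. The hard instances
of~\cite{GLZ26,ACC26} are real matrices, for which conjugate evolution \emph{is}
reverse evolution, so they become easy. The fast testers of~\cite{KL25,GJW25} rely
on amplitude estimation, which needs inverses~\cite{TW25}, and a general
Hamiltonian is not real in any basis known to the tester. We show that conjugate
evolution has a complexity of its own, between the two known ones, and that this
complexity is controlled by $k$.

\subsection{Our Results}

Forward and conjugate evolution both count towards the total evolution time. All
implicit constants in this paper are absolute. Our first result is a tester with
Heisenberg scaling.

\begin{restatable}{theorem}{upperthm}
\label{thm:upper}
Let $k\ge0$, $0\le\eps_1<\eps_2\le1$ and $0<\delta<1/2$. Given forward and
conjugate evolution under an $n$-qubit Hamiltonian $H$, one can decide with
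probability $1-\delta$ whether $H$ is $\eps_1$-close to or $\eps_2$-far from being
$k$-local, using total evolution time
\[
\bO{\frac{(1+\sqrt2)^k}{\eps_2-\eps_1}\log(1/\delta)}.
\]
The algorithm makes $\bO{\frac{(1+\sqrt2)^{2k}}{(\eps_2-\eps_1)^2}\log(1/\delta)}$
queries, none of them controlled, with durations fixed in advance.
\end{restatable}

The best dimension-free bounds previously available with these oracles were the
quadratic forward-only bounds of~\cite{KL25,KK26}. The theorem has two further
consequences, the second of which concerns forward evolution alone.

\begin{restatable}{corollary}{consequences}
\label{cor:consequences}
Let $0\le\eps_1<\eps_2\le1$.
\begin{enumerate}[(a)]
\item Let $H_0$ be known, and let $H$ and $H_0$ be traceless with operator norm at
most $1$. With forward and conjugate evolution, time $O(1/(\eps_2-\eps_1))$
suffices to distinguish $\norm{H-H_0}_2\le\eps_1$ from $\norm{H-H_0}_2\ge\eps_2$
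with probability $2/3$.
\item Suppose $H$ has a known particle-hole symmetry, meaning that
$UHU^\dagger=-H\tp$ for a known unitary $U$. Then \cref{thm:upper} and part (a)
hold with forward evolution only. This applies to all purely imaginary
Hamiltonians, and to all Hamiltonians whose Pauli terms have odd weight.
\end{enumerate}
\end{restatable}

Since no dependence on $k$ is needed with reverse evolution, the factor
$(1+\sqrt2)^k$ may look like an artifact. It is in fact optimal.

\begin{restatable}{theorem}{lowerthm}
\label{thm:lower}
Let $k\ge1$, $n\ge100k^4$ and $0<\eps\le3^{-k}$. Any algorithm that uses forward
and conjugate evolution, even controlled, to decide with probability $2/3$ whether
an $n$-qubit Hamiltonian is $k$-local or $\eps$-far from being $k$-local has total
evolution time $\bOm{(1+\sqrt2)^k/\eps}$.
\end{restatable}

Our last result shows that the advantage of conjugation disappears at logarithmic
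locality.

\begin{restatable}{theorem}{largethm}
\label{thm:large}
Let $k\ge1$, $n\ge2k$ and $0<\eps\le1$. Any algorithm that uses forward and
conjugate evolution, even controlled, to decide with probability $2/3$ whether an
$n$-qubit Hamiltonian is $k$-local or $\eps$-far from being $k$-local has total
evolution time $\bOm{\min\{2^{k/2}/\eps,\ 1/\eps^2\}}$.
\end{restatable}

For $2\log_2(1/\eps)\le k\le n/2$, the $O(1/\eps^2)$ algorithm of~\cite{KL25} is
therefore optimal even against this stronger oracle.

\begin{remark}
A tolerant tester also solves the intolerant problem with $\eps=\eps_2$. So
\cref{thm:upper} is tight for constant $\delta$ whenever
$2\eps_1\le\eps_2\le3^{-k}$ and $n\ge100k^4$. We do not determine the optimal
dependence on $k$ when $\eps_1/\eps_2\to1$, or in the window
$3^{-k}<\eps<2^{-k/2}$. We also do not analyze gate complexity.
\end{remark}

\section{Proof Overview}

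\subsection{Upper Bound}

Identify a matrix $M$ with the vector $\ket M$ obtained by applying it to one half
of a maximally entangled state. Trotterized postselection~\cite{KL25} alternates
short evolutions with projections onto a subspace, and so evolves under the
compression of $H\otimes I$ to that subspace. For the subspace spanned by $\ket I$
and the non-local Paulis, amplitude flows from $\ket I$ to $\ket{H_{>k}}$ at rate
$\eps=\norm{H_{>k}}_2$, where $H_{>k}$ is the non-local part of $H$. If this
amplitude stayed put, it would become constant at time $1/\eps$. But $H$ keeps
acting on it, and can carry it away in constant time.

Consider $k=0$ first. Forward evolution is generated by multiplication by $H$ on
the left. Conjugate evolution, applied to the other register, is generated by
multiplication by $-H$ on the right. We apply the second only on the complement of
$\ket I$. The coupling from $\ket I$ to $\ket H$ is unchanged, while on the
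complement the generator becomes $\ket M\mapsto\ket{[H,M]}$. This does not freeze
most vectors. It does freeze the one we create, because $[H,H]=0$. We get an exact
two-level oscillation at frequency $\norm H_2$, which phase estimation can read.

For $k>0$ the argument breaks, because $H_{>k}$ need not commute with $H$. To
remove the local terms we use the map $\cN_\rho$ that multiplies a Pauli of weight
$w$ by $\rho^w$. Forward evolution lets us evolve under $\cN_\rho(H)$ for
$\rho\in[-1/3,1]$, and conjugate evolution lets us evolve under $-\cN_\rho(H)$ for
$\rho\in[-1,1/3]$. The constant $1/3$ is that of the optimal universal NOT
gate~\cite{BHW99}. On the overlap $[-1/3,1/3]$ both signs are available, so we can
extrapolate from there to $\rho=1$, as in zero-noise extrapolation~\cite{TBG17}.
Subtracting the degree-$k$ extrapolation from $H$ gives a matrix
\[
M=H-\sum_j\lambda_j\cN_{\rho_j}(H)
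\]
with no local terms. The price is $N=\sum_j\abs{\lambda_j}$. For the best nodes
this is the value at $3$ of the $k$th Chebyshev polynomial, which is
$\Theta((1+\sqrt2)^{2k})$.

Two problems remain. First, we want to pay $\sqrt N$ rather than $N$. We scale the
amplitude with which the non-local subspace meets the oracle by $N^{-1/2}$. This
weakens the useful coupling by $\sqrt N$, but weakens the terms to be cancelled by
$N$. Second, the vector we create is $\ket{H_{>k}}$ while the vector we freeze is
$\ket M$. At weight $w$ their coefficients differ by a fraction of at most
$\min\{1,N3^{-w}\}\le\sqrt N\,3^{-w/2}$. We show that a pure coupling to the terms
of weight $w$, with no side effects, is available at strength $3^{-w/2}$. This is
just enough to fix the mismatch within the same budget, and the frequency of the
resulting oscillation is exactly $\norm{H_{>k}}_2$.

\subsection{Lower Bound}

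We compare $L$ with $L+2\eps G$, where $L$ is a random $k$-local Hamiltonian and
$G$ is a Gaussian random matrix. Unlike in~\cite{GLZ26,ACC26}, the null hypothesis
is not the zero Hamiltonian. By \cref{cor:consequences} it cannot be.

As in~\cite{TW25,GLZ26}, we purify the randomness and follow a progress function.
The momenta conjugate to the coefficients of $L$ record how the algorithm has used
its oracles, and we combine them into an observable that we call a \emph{clock}.
The clock's speed is an entanglement witness: it is at most $1$ in absolute value
on product states, but at least $\nu\gg1$ on states near the maximally entangled
one. The first property keeps the reading within $O(T)$ of its initial range
during an algorithm with evolution time $T$. The second makes the clock run at
speed $\nu$ whenever the algorithm adds coherently to the signal it has already
collected from $G$. Neither oracle can rewind the clock at more than constant
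speed. So each part of the signal can be reinforced for only about $T/\nu$ time,
and the distinguishing advantage is about $\eps^2T^2/\nu$.

Formally, this is a positive commutator estimate in the style of the Putnam--Kato
theorem~\cite[Section XIII.7]{RS78}. We apply it to the gradient of the algorithm's
state with respect to $H$, which plays the role of the Efron--Stein differences
in~\cite{ACC26}. Building a fast clock comes down to finding a polynomial of degree
at most $k$ that is at least $-1$ on $[-1/3,1]$, at most $1$ on $[-1,1/3]$, and
large at $1$. This is dual to the extrapolation problem above, which is why the
two bounds match.

\section{Preliminaries}

\subsection{Quantum Information}

Let $d=2^n$. A Hamiltonian is a Hermitian matrix $H=\sum_Ph_PP$, where $P$ ranges
over $\{I,X,Y,Z\}^{\otimes n}$. We write $\abs P$ for the number of non-identity
factors of $P$, and $H_{>k}=\sum_{\abs P>k}h_PP$. Note that $P\tp=\pm P$. The
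operator norm is $\norm\cdot_\infty$, the normalized Frobenius norm is
$\norm M_2=(\Tr(M^\dagger M)/d)^{1/2}$, and the norm of a vector is $\norm\cdot$.
The distance of $H$ from being $k$-local is $\norm{H_{>k}}_2$. Inputs are promised
to satisfy $\norm H_\infty\le1$.

For a $d\times d$ matrix $M$, define
\[
\ket M=\frac1{\sqrt d}\sum_{x}M\ket x\otimes\ket x\ \in\ \cM\coloneqq\Cbb^d\otimes\Cbb^d.
\]
The vectors $\ket P$ form the orthonormal Bell basis, and $\cM_{>k}$ denotes the
span of those with $\abs P>k$. The operators $\cL(M)=M\otimes I$ and
$\cR(M)=I\otimes M\tp$ satisfy $\cL(M)\ket{M'}=\ket{MM'}$ and
$\cR(M)\ket{M'}=\ket{M'M}$. We will use the standard identities
\begin{equation}
\label{eq:swap}
\frac1d\sum_PP\otimes P=\swap,\qquad \frac1d\sum_PP\otimes P\tp=d\,\ket I\!\bra I.
\end{equation}

Let $\cN_\rho$ be the linear map with $\cN_\rho(P)=\rho^{\abs P}P$, where $0^0=1$.
For $\rho\in[-1/3,1]$ it is a tensor power of the qubit depolarizing channel, so it
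is unital and completely positive. Checking on Paulis gives
\begin{equation}
\label{eq:flip}
\cN_\rho(M)\tp=\cN_\rho(M\tp),\qquad
\cN_\rho(M)=\cN_{-\rho}(Y^{\otimes n}M\tp Y^{\otimes n}).
\end{equation}

\subsection{Probability and Polynomials}

Throughout, the $\gamma_P$ are independent standard real Gaussians.

\begin{fact}[{\cite[Theorem 4.1.1]{Tro15}}]
\label{fact:series}
For real $a_P$, we have
$\E\norm*{\sum_Pa_P\gamma_PP}_\infty\le\paren*{2\ln(2d)\sum_Pa_P^2}^{1/2}$.
\end{fact}

\begin{fact}[{see \cite[Section 4.4]{Ver18}}]
\label{fact:gue}
The matrix $G=d^{-1}\sum_P\gamma_PP$ is a GUE matrix with entries of variance
$1/d$. There is an absolute constant $\mu$ such that $\E\norm G_\infty\le\mu$ for
every $n$.
\end{fact}

The Chebyshev polynomial
$\cT_\ell(x)=\frac12\big((x+\sqrt{x^2-1})^\ell+(x-\sqrt{x^2-1})^\ell\big)$
satisfies $\cT_\ell(\cos\theta)=\cos\ell\theta$ and
\begin{equation}
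\label{eq:silver}
\tfrac12(1+\sqrt2)^{2\ell}\le\cT_\ell(3)\le(1+\sqrt2)^{2\ell}.
\end{equation}
Its roots lie in $(-1,1)$. Its nonzero coefficients are those of degrees
$\ell,\ell-2,\dots$, and they alternate in sign.

\begin{fact}
\label{fact:markov}
For all real $x$ and $j\ge0$, we have
$\abs{\cT_\ell^{(j)}(x)}\le\ell^{2j}\max\{1,\abs{\cT_\ell(x)}\}$.
\end{fact}
\begin{proof}
On $[-1,1]$, iterate Markov's inequality $\max\abs{f'}\le(\deg f)^2\max\abs f$. For
$x>1$, let $x_1,\dots,x_\ell$ be the roots. Then
\[
0\le\frac{\cT_\ell^{(j)}(x)}{\cT_\ell(x)}\le\paren*{\sum_i\frac1{x-x_i}}^j
\le\paren*{\frac{\cT_\ell'(1)}{\cT_\ell(1)}}^j=\ell^{2j}.
\]
The case $x<-1$ follows by parity.
\end{proof}

\section{Upper Bound}

In this section the queries are uncontrolled, so removing the identity component
of $H$ changes only global phases. We therefore assume $\Tr H=0$ and
$\norm H_\infty\le2$. The distance $\norm{H_{>k}}_2$ is unaffected, and is at most
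$1$.

We first describe the effective Hamiltonians that our two oracles can simulate.
For related ways of simulating linear maps of an unknown Hamiltonian,
see~\cite{WRJB02,OKSM24}.

\begin{definition}
Let $\cA$ map traceless $n$-qubit Hamiltonians to Hermitian operators on a
finite-dimensional space. We say $\cA$ has \emph{slowdown} at most $c$, and write
$\kappa(\cA)\le c$, if
\[
\cA(H)=\cE(H)-\cF(H\tp)
\]
for completely positive maps $\cE,\cF$ with
$\norm{\cE(I)}_\infty+\norm{\cF(I)}_\infty\le c$.
\end{definition}

Slowdown is subadditive and scales linearly under multiplication by nonnegative
numbers. For a fixed linear map $K$ and a fixed operator $0\preceq J\preceq I$, we
have $\kappa(K^\dagger\cA K)\le\norm K_\infty^2\,\kappa(\cA)$ and
$\kappa(\cA\otimes J)\le\kappa(\cA)$. Moreover,
\begin{equation}
\label{eq:basic}
\cL,\quad-\cR,\quad\pm\cL\circ\cN_\rho,\quad\pm\cR\circ\cN_\rho
\qquad\text{have slowdown at most $1$ when }\abs\rho\le1/3.
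\end{equation}
This is immediate for the first two. For the others, \cref{eq:flip} writes each of
$\cL(\cN_\rho(H))$ and $\cR(\cN_\rho(H))$ both as a unital completely positive
function of $H$ and as one of $H\tp$.

The next lemma is the Trotterized postselection of~\cite{KL25}, with a separate
subspace for each oracle.

\begin{lemma}
\label{lm:simulate}
Let $\kappa(\cA)\le c$ and $t,\eta>0$. There is a procedure with intermediate
postselections whose Kraus operator, for the outcome in which they all succeed, is
within $\eta$ of $e^{-i\cA(H)t}$ in operator norm. It makes at most
$2\lceil4c^2t^2/\eta\rceil$ uncontrolled queries, with total evolution time at most
$ct$.
\end{lemma}
\begin{proof}
Let $c_1=\norm{\cE(I)}_\infty$ and $c_2=\norm{\cF(I)}_\infty$. Adding the
completely positive map $M\mapsto\frac{\Tr M}d(c_1I-\cE(I))$ to $\cE$ changes
nothing on traceless inputs, so we may assume $\cE(I)=c_1I$, and likewise
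$\cF(I)=c_2I$. By Stinespring's theorem there are isometries $E,F$ with
$\cE(M)=c_1E^\dagger(M\otimes I)E$ and $\cF(M)=c_2F^\dagger(M\otimes I)F$.

One step encodes with $E$, evolves forward for time $c_1\alpha$, postselects on the
range of $E$, and decodes. It then does the same with $F$ and conjugate evolution
for time $c_2\alpha$. Its Kraus operator is the contraction
\[
B(\alpha)=F^\dagger(e^{iH\tp c_2\alpha}\otimes I)F\;E^\dagger(e^{-iHc_1\alpha}\otimes I)E.
\]
We have $B(0)=I$ and $B'(0)=-i\cA(H)$. The second derivatives of $B(\alpha)$ and of
$e^{-i\cA(H)\alpha}$ both have norm at most $4c^2$, so
$\norm{B(\alpha)-e^{-i\cA(H)\alpha}}_\infty\le4c^2\alpha^2$. Taking
$r=\lceil4c^2t^2/\eta\rceil$ steps with $\alpha=t/r$ and telescoping gives error at
most $4c^2t^2/r\le\eta$.
\end{proof}

Next we need the extrapolation coefficients. From here on, $N=\cT_k(3)$.

\begin{lemma}
\label{lm:extrapolate}
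There are $\rho_0,\dots,\rho_k\in[-1/3,1/3]$ and real $\lambda_0,\dots,\lambda_k$
with $\sum_j\abs{\lambda_j}=N$ such that $m(w)\coloneqq1-\sum_j\lambda_j\rho_j^w$
vanishes for $w=0,\dots,k$, and for all integers $w\ge0$,
\[
0\le m(w)\le1\qquad\text{and}\qquad1-m(w)\le N3^{-w}.
\]
\end{lemma}
\begin{proof}
For $k=0$ take $\rho_0=0$ and $\lambda_0=1$. Otherwise let
$\rho_j=\frac13\cos(j\pi/k)$ and
$\lambda_j=\prod_{l\ne j}\frac{1-\rho_l}{\rho_j-\rho_l}$. By Lagrange
interpolation, $f(1)=\sum_j\lambda_jf(\rho_j)$ for every polynomial $f$ of degree
at most $k$. Thus $m(w)=0$ for $w\le k$. The sign of $\lambda_j$ is $(-1)^j$, so
the choice $f(\rho)=\cT_k(3\rho)$ gives $\sum_j\abs{\lambda_j}=N$. This implies
$1-m(w)\le N3^{-w}$.

To see that $0\le m\le1$, consider
\[
\sum_{w\ge0}m(w)x^w=\frac1{1-x}-\sum_j\frac{\lambda_j}{1-\rho_jx}
=\frac{x^{k+1}\prod_j(1-\rho_j)}{(1-x)\prod_j(1-\rho_jx)}.
\]
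The last equality holds because the numerator over this common denominator has
degree at most $k+1$ and vanishes to order $k+1$ at $0$, and its value at $x=1$ is
$\prod_j(1-\rho_j)$. The nodes are symmetric about $0$, so
$\prod_j(1-\rho_jx)^{-1}=\prod_{\rho_j>0}(1-\rho_j^2x^2)^{-1}$ has nonnegative
Taylor coefficients. Hence $m(w)$ is a sequence of partial sums of nonnegative
numbers, and its limit is $1$.
\end{proof}

Our last tool couples a fixed state to the terms of $H$ and does nothing else. It
is a coherent version of choosing a random Pauli basis on every qubit, and the
factor $3^{-w/2}$ is the square root of the one familiar from classical
shadows~\cite{HKP20}.

\begin{lemma}
\label{lm:coupling}
Let $\ket\star$ be a unit vector in a finite-dimensional space $\cK$, and let
$C:\cM\to\cK$ be linear with $C\ket I=0$ and $\bra\star C=0$. Then
\[
H\longmapsto\sum_P3^{-\abs P/2}h_P\,C\ket P\!\bra\star+\hc
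\]
has slowdown at most $\norm C_\infty$.
\end{lemma}
\begin{proof}
Let $s_X,s_Y,s_Z$ be an orthonormal basis of $\Cbb^3$, and let
$s_I=(s_X+s_Y+s_Z)/\sqrt3$. For an $n$-qubit Pauli put $s_P=\bigotimes_is_{P_i}$,
and define the isometry $S\ket P=\ket P\otimes s_P$. Let
$\cG(H)=S^\dagger(\cL(H)\otimes I)S$, so that
\[
\bra{P'}\cG(H)\ket P=\ip{s_{P'},s_P}\Tr(P'HP)/d.
\]
If $\ip{s_{P'},s_P}\ne0$, then $P$ and $P'$ agree on every qubit where both are
non-identity. They therefore commute, and $\Tr(P'HP)=\Tr(P'PH)$. It follows that
also $\cG(H)=S^\dagger(\cR(H)\otimes I)S$. By \cref{eq:basic}, both $\cG$ and
$-\cG$ have slowdown at most $1$.

By scaling, assume $\norm C_\infty=1$. The maps
$K_\pm=\ket I\!\bra\star\pm C^\dagger$ have norm $1$, because their two summands
have orthogonal supports and orthogonal ranges. So
\[
\tfrac12K_+^\dagger\cG(H)K_+-\tfrac12K_-^\dagger\cG(H)K_-
=C\,\cG(H)\ket I\!\bra\star+\hc
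\]
has slowdown at most $1$. Finally,
$\cG(H)\ket I=\sum_P3^{-\abs P/2}h_P\ket P$.
\end{proof}

\subsection{Algorithm}

\begin{definition}
\label{def:A}
Let $\cK=\Cbb\ket\star\oplus\cM_{>k}\oplus\cM_{>k}$, and write $\ket M_1$ and
$\ket M_2$ for vectors in the two copies of $\cM_{>k}$. Let $\iota:\cK\to\cM$ send
$\ket M_1$ to $\ket M$ and vanish on the other two summands. Let
$K=N^{1/4}\ket I\!\bra\star+N^{-1/4}\iota$. With $m,\lambda_j,\rho_j$ from
\cref{lm:extrapolate}, set $\cA=\cA_1+\cA_2+\cA_3$, where
\begin{align*}
\cA_1(H)&=K^\dagger\cL(H)K,\\
\cA_2(H)&=N^{-1/2}\,\iota^\dagger\Big(-\cR(H)-\sum_j\lambda_j(\cL-\cR)\big(\cN_{\rho_j}(H)\big)\Big)\iota,\\
\cA_3(H)&=\sum_{\abs P>k}h_P\Big(\big(m(\abs P)-1\big)\ket P_1+\sqrt{1-m(\abs P)^2}\,\ket P_2\Big)\bra\star+\hc
\end{align*}
\end{definition}

Here $\cA_1$ is the compressed Hamiltonian of~\cite{KL25} with its blocks
reweighted, $\cA_2$ turns its non-local block into a commutator, and $\cA_3$
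corrects the coupling. The algorithm is phase estimation for $\cA(H)$. Its control
register is absorbed into the effective Hamiltonian, so the oracles themselves are
never controlled.

\begin{algorithm}[ht]
\caption{Locality Tester with Conjugate Evolution}
\label{alg:main}
\begin{algorithmic}[1]
\State Let $q=\lceil4\pi/(\eps_2-\eps_1)\rceil+1$ and
$J=\sum_{j=0}^{q-1}\frac jq\ket j\!\bra j$.
\State Prepare $\ket\star\otimes q^{-1/2}\sum_{j=0}^{q-1}\ket j$.
\State Run \cref{lm:simulate} for $\cA\otimes J$ with $t=q$ and $\eta=1/20$. If a
postselection fails, return \textsc{close}.
\State Measure the second register in the Fourier basis, obtaining a phase
$\theta\in(-\pi,\pi]$.
\State Return \textsc{far} if $\abs\theta>(\eps_1+\eps_2)/2$, and \textsc{close}
otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lm:slowdown}
$\kappa(\cA)\le6\sqrt N$.
\end{lemma}
\begin{proof}
Since $\norm K_\infty=N^{1/4}$, we have $\kappa(\cA_1)\le\sqrt N$. By
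\cref{eq:basic}, $\kappa(\cA_2)\le N^{-1/2}(1+2N)\le3\sqrt N$. The map $\cA_3$ has
the form in \cref{lm:coupling}, with $C\ket P=0$ for $\abs P\le k$ and
\[
C\ket P=3^{w/2}\Big((m(w)-1)\ket P_1+\sqrt{1-m(w)^2}\,\ket P_2\Big)
\qquad\text{for }w=\abs P>k.
\]
These vectors are mutually orthogonal. Their squared norms are
$2\cdot3^w(1-m(w))$, which is at most $2N$ by \cref{lm:extrapolate}. Thus
$\kappa(\cA_3)\le\sqrt{2N}$.
\end{proof}

\begin{lemma}
\label{lm:rabi}
The state $\ket\star$ is a superposition of eigenvectors of $\cA(H)$ with
eigenvalues $\pm\norm{H_{>k}}_2$.
\end{lemma}
\begin{proof}
Let $M=H-\sum_j\lambda_j\cN_{\rho_j}(H)=\sum_{\abs P>k}m(\abs P)h_PP$, and let
\[
\ket v=\ket M_1+\sum_{\abs P>k}\sqrt{1-m(\abs P)^2}\,h_P\ket P_2.
\]
Then $\norm v=\norm{H_{>k}}_2$. Since $\Tr H=0$,
\[
\cA_1(H)=\big(\ket{H_{>k}}_1\bra\star+\hc\big)+N^{-1/2}\,\iota^\dagger\cL(H)\iota.
\]
Adding $\cA_3(H)$ to the first term and $\cA_2(H)$ to the second gives
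\[
\cA(H)=\ket v\!\bra\star+\ket\star\!\bra v+N^{-1/2}\,\iota^\dagger\big(\cL(M)-\cR(M)\big)\iota.
\]
The last term annihilates $\ket\star$. It also annihilates $\ket v$, because
$\iota\ket v=\ket M$ and $[M,M]=0$. Hence $\cA(H)\ket\star=\ket v$ and
$\cA(H)^2\ket\star=\norm v^2\ket\star$.
\end{proof}

\upperthm*
\begin{proof}
Let $\eps=\norm{H_{>k}}_2$. With an exact simulation, \cref{alg:main} would apply
$\sum_je^{-ij\cA(H)}\otimes\ket j\!\bra j$, and so perform phase estimation. On an
eigenvector, phase estimation returns a phase within $2\pi/q$ of the true one
(modulo $2\pi$) with probability at least $8/\pi^2$~\cite[Theorem 11]{BHMT02}. We
have $\eps\le1$ and $2\pi/q<(\eps_2-\eps_1)/2$, so no wraparound occurs. By
\cref{lm:rabi}, with probability at least $8/\pi^2$ we get
$\big|\abs\theta-\eps\big|<(\eps_2-\eps_1)/2$, and the answer is correct. In the
actual algorithm, all postselections succeed and the answer is correct with
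probability at least $8/\pi^2-2\eta>2/3$.

By \cref{lm:slowdown}, $\kappa(\cA\otimes J)\le6\sqrt N$. One run therefore takes
evolution time at most $6\sqrt Nq$ and makes $O(Nq^2)$ queries. By
\cref{eq:silver}, $\sqrt N\le(1+\sqrt2)^k$. A majority vote over
$O(\log(1/\delta))$ runs completes the proof.
\end{proof}

\consequences*
\begin{proof}
For (a), apply \cref{thm:upper} with $k=0$ to $(H-H_0)/2$, halving both thresholds.
By the Lie--Trotter formula, each query can be approximated arbitrarily well by
interleaving the corresponding oracle for $H$ with known unitaries, with no
increase in evolution time. For (b), $Ue^{-iHt}U^\dagger=e^{iH\tp t}$. The two
examples use $U=I$ and $U=Y^{\otimes n}$.
\end{proof}

\section{Lower Bound}

We model an algorithm as acting on an $n$-qubit register $\mathsf S$ and a finite
workspace. Its evolution time $[0,T]$ is divided into finitely many intervals. On
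each interval the state evolves under
\[
\bH=H\otimes C_+-H\tp\otimes C_-,
\]
where $C_+$ and $C_-$ are mutually orthogonal projectors on the workspace that may
depend on the interval. Arbitrary input-independent unitaries are applied between
intervals. This includes controlled queries. It also includes, to arbitrary
accuracy, adaptive algorithms of worst-case evolution time $T$, by deferring
measurements and cutting queries into short slices as
in~\cite[Section 2.3.1]{GLZ26}.

Let $\psi_t$ be the state at time $t$, and let $a(H)=\ip{\psi_T,O\psi_T}$ be the
probability of answering \textsc{far}, where $0\preceq O\preceq I$. These are
defined for every Hermitian $H$, whether or not it satisfies the promise. Write
$\partial_M$ for the derivative with respect to $H$ in a Hermitian direction $M$.
Duhamel's formula gives
\begin{equation}
\label{eq:duhamel}
\norm{\partial_{M_1}\cdots\partial_{M_j}\psi_t}\le T^j\prod_{i=1}^j\norm{M_i}_\infty.
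\end{equation}

To dispose of boundary cases, we will use the bound $T=\Omega(1/\eps)$
of~\cite{KL25}. It holds in this model whenever $n>k$, by applying
\cref{eq:duhamel} with $j=1$ along the segment from $0$ to $\eps Z^{\otimes n}$.

\subsection{Clocks}

\begin{definition}
\label{def:clock}
A \emph{$k$-local clock of speed $\nu>0$} consists of a nonempty set $\cI$ of
non-identity Paulis of weight at most $k$, and nonzero reals $(c_P)_{P\in\cI}$,
such that
\[
Q\coloneqq\sum_{P\in\cI}c_P\,P\otimes P\tp\succeq\nu\,\Pi_\cI-I
\qquad\text{and}\qquad
Q'\coloneqq\sum_{P\in\cI}c_P\,P\otimes P\preceq I.
\]
Here $\Pi_\cI$ projects onto the span of $\{\ket P:P\in\cI\cup\{I\}\}$. The
\emph{spread} of the clock is
$\beta=\paren*{\E\norm*{\sum_{P\in\cI}\abs{c_P}^{1/2}\gamma_PP}_\infty}^2$.
\end{definition}

Fix a clock. For $g,p\in\Rbb^\cI$, define
\[
L(g)=\sum_{P\in\cI}g_PP,\qquad W(p)=\sum_{P\in\cI}c_Pp_PP.
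\]
On $L^2(\Rbb^\cI)$ we use the unitary Fourier transform that turns
$\hat p_P\coloneqq i\,\partial/\partial g_P$ into multiplication by $p_P$. Note
that $i[g_P,\hat p_{P'}]=\delta_{PP'}$. We first choose a distribution for $g$
whose purification gives the clock a bounded initial reading.

\begin{lemma}
\label{lm:packet}
There are a Schwartz function $\varphi$ of unit $L^2$ norm and a number
$z=O(\beta)$ such that $\Pr_{g\sim\abs\varphi^2}[\norm{L(g)}_\infty>1/2]\le0.01$
and $\hat\varphi$ is supported in $\{p:\norm{W(p)}_\infty\le z\}$.
\end{lemma}
\begin{proof}
Let $s=10^{-4}/(2\sqrt\beta)$. Let $\varphi_0$ be the square root of the density of
independent centered Gaussians with variances $s^2\abs{c_P}$. Then
$\abs{\hat\varphi_0}^2$ is the Gaussian density with variances
$1/(4s^2\abs{c_P})$. Under these two distributions respectively,
\[
\E\norm{L(g)}_\infty=s\sqrt\beta=10^{-4}/2,\qquad
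\E\norm{W(p)}_\infty=\sqrt\beta/(2s)=10^4\beta.
\]
Let $z=2\cdot10^8\beta$. The events $\norm{L(g)}_\infty>1/2$ and
$\norm{W(p)}_\infty>z/2$ each have probability at most $10^{-4}$.

Since $\norm{W(\cdot)}_\infty$ is a norm, there is a smooth compactly supported
cutoff with values in $[0,1]$ that equals $1$ where this norm is at most $z/2$ and
vanishes where it exceeds $z$. Multiply $\hat\varphi_0$ by the cutoff and normalize
to get $\hat\varphi$. Then $\norm{\varphi-\varphi_0}\le0.02$, so the first event
has probability at most $(0.01+0.02)^2$ under $\abs\varphi^2$.
\end{proof}

For the next two lemmas, fix an arbitrary Hermitian $V$ and run the algorithm on
$H=L(g)+V$. We store the gradient of its state using two further $n$-qubit
registers $\mathsf A$ and $\mathsf B$:
\[
\xi_t=\frac1d\sum_R\partial_R\psi_t\otimes\ket R_{\mathsf{AB}},
\]
where $R$ ranges over all $d^2$ Paulis. Let $\Psi_t(g)=\varphi(g)\psi_t$ and
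$\Xi_t(g)=\varphi(g)\xi_t$. By \cref{eq:duhamel} these are vector-valued Schwartz
functions of $g$. Their norms and inner products are taken in $L^2$.

The first lemma says that the reading of the clock grows at rate at most $1$,
however large $\nu$ is.

\begin{lemma}
\label{lm:speed}
For all $t\in[0,T]$, the Fourier transforms of $\Psi_t$ and $\Xi_t$ are supported
in $\{p:\norm{W(p)}_\infty\le z+T\}$.
\end{lemma}
\begin{proof}
Fix a unit vector $y\in\Cbb^d$ and put $u_P=c_P\bra yP\ket y$, so that
$u\cdot p=\bra yW(p)\ket y$. For every unit vector $x$,
\[
\bra xL(u)\ket x=\bra{x\otimes y}Q'\ket{x\otimes y}
=\bra{x\otimes\bar y}Q\ket{x\otimes\bar y}.
\]
The middle expression is at most $1$ and the last is at least $-1$. Hence
$\norm{L(u)}_\infty\le1$.

Let $D=u\cdot\nabla_g$, and let $f$ be $\psi_t$ or $\xi_t$. By \cref{eq:duhamel},
$\norm{D^jf}\le(1+T)T^j$ at every $g$. By Plancherel and \cref{lm:packet},
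$\norm{D^j\varphi}\le z^j$ in $L^2$. The Leibniz rule now gives, for every $r$,
\[
\norm[\big]{(u\cdot p)^r\,\widehat{\varphi f}}=\norm{D^r(\varphi f)}\le(1+T)(z+T)^r.
\]
Letting $r\to\infty$ shows that the continuous function $\widehat{\varphi f}$
vanishes wherever $\abs{\bra yW(p)\ket y}>z+T$. Since $y$ was arbitrary, the lemma
follows.
\end{proof}

The second lemma bounds the effect of a random perturbation. Let
$\cD=d^{-2}\sum_R\partial_R^2$.

\begin{lemma}
\label{lm:laplacian}
For every Hermitian $V$,
\[
\abs*{\E_{g\sim\abs\varphi^2}(\cD a)(L(g)+V)}\le\frac{96\,T(T+z)}\nu.
\]
\end{lemma}
\begin{proof}
Differentiating the Schr\"odinger equation shows that, on each interval,
\begin{equation}
\label{eq:gradient}
\dot\Xi_t=-i\bH\Xi_t-i\cJ\Psi_t,\qquad
\cJ\coloneqq\frac1d\sum_R(R\otimes C_+-R\tp\otimes C_-)\otimes\ket R_{\mathsf{AB}},
\end{equation}
with $\Xi_0=0$. Since $\ket R=R_{\mathsf A}\ket I=R\tp_{\mathsf B}\ket I$,
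\cref{eq:swap} gives
\[
\cJ\psi=\paren*{C_+\swap_{\mathsf{SA}}-C_-\swap_{\mathsf{SB}}}\paren*{\psi\otimes\ket I_{\mathsf{AB}}}.
\]
So $\cJ$ is a contraction. It leaves $\mathsf{SB}$ in the state $\ket I$ on the
range of $C_+$, and leaves $\mathsf{SA}$ in the state $\ket I$ on the range of
$C_-$. Define
\[
\Pi=C_+(\Pi_\cI)_{\mathsf{SB}}+C_-(\Pi_\cI)_{\mathsf{SA}},\qquad
\bW=\sum_{P\in\cI}c_P\,\hat p_P\paren*{P\tp_{\mathsf B}-P_{\mathsf A}}.
\]
Here $\Pi$ is a projector that depends on the interval, while $\bW$ is fixed. Put
$\tau=z+T$. We need three properties.
\begin{enumerate}[(i)]
\item $\Pi\cJ=\cJ$ and $\Pi\bW\cJ=\bW\cJ$. Indeed, each Pauli in $\bW$ either acts
outside the maximally entangled pair, or turns its state into $\pm\ket P$ with
$P\in\cI$.
\item $\norm{\bW\Xi_t}\le2\tau\norm{\Xi_t}$ and $\norm{\bW\cJ\Psi_t}\le2\tau$. This
follows from \cref{lm:speed}, because $\cJ$ does not depend on $g$ and $\bW$
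multiplies the Fourier transform by $W(p)\tp_{\mathsf B}-W(p)_{\mathsf A}$.
\item $i[\bH,\bW]\succeq\nu\Pi-2I$. The contribution of $V$ commutes with $\bW$, so
on Schwartz functions
\begin{align*}
i[\bH,\bW]&=\sum_{P\in\cI}c_P\paren*{P_{\mathsf S}C_+-P\tp_{\mathsf S}C_-}\paren*{P\tp_{\mathsf B}-P_{\mathsf A}}\\
&=C_+\paren*{Q_{\mathsf{SB}}-Q'_{\mathsf{SA}}}+C_-\paren*{Q_{\mathsf{SA}}-Q'_{\mathsf{SB}}},
\end{align*}
and \cref{def:clock} applies.
\end{enumerate}

Let $b_t=\norm{\Pi\Xi_t}$ and $\Lambda=\int_0^Tb_t\,dt$. The unitaries between
intervals commute with $\bW$, so they preserve both $\norm{\Xi_t}$ and
$\ip{\Xi_t,\bW\Xi_t}$. By \cref{eq:gradient} and (i),
$\frac d{dt}\norm{\Xi_t}^2\le2b_t$, and therefore
\begin{equation}
\label{eq:xinorm}
\norm{\Xi_t}^2\le2\Lambda\qquad\text{for all }t.
\end{equation}
Using all three properties,
\[
\frac d{dt}\ip{\Xi_t,\bW\Xi_t}
=\ip{\Xi_t,i[\bH,\bW]\Xi_t}+2\re\ip{\Xi_t,-i\bW\cJ\Psi_t}
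\ge\nu b_t^2-4\Lambda-4\tau b_t.
\]
By (ii) and \cref{eq:xinorm}, $\ip{\Xi_T,\bW\Xi_T}\le4\tau\Lambda$. Integrating and
applying Cauchy--Schwarz, we get
\[
\frac{\nu\Lambda^2}T\le\nu\int_0^Tb_t^2\,dt\le4\tau\Lambda+4T\Lambda+4\tau\Lambda\le12\tau\Lambda.
\]
Thus $\Lambda\le12T\tau/\nu$.

Finally, $\zeta_t=\cD\psi_t$ satisfies $\zeta_0=0$ and
$\dot\zeta_t=-i\bH\zeta_t-2i\cJ^\dagger\xi_t$. By (i),
$\norm{\cJ^\dagger\Xi_t}\le b_t$, so $\norm{\varphi\zeta_T}\le2\Lambda$. The product
rule gives
\[
\abs*{\E_g\cD a}=\abs*{2\ip{\Xi_T,O\,\Xi_T}+2\re\ip{O\Psi_T,\varphi\zeta_T}}
\le8\Lambda\le\frac{96\,T\tau}\nu.\qedhere
\]
\end{proof}

\begin{remark}
Reverse evolution would contribute $-Q_{\mathsf{SB}}$ to the commutator in (iii),
rewinding the clock at speed $\nu$. Conjugate evolution contributes its partial
transpose $-Q'_{\mathsf{SB}}$, which is at least $-I$. This is the step that
distinguishes the two oracles.
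\end{remark}

We can now turn any clock into a lower bound. Let $\eps_0=1/(400\mu)$, with $\mu$
from \cref{fact:gue}.

\begin{lemma}
\label{lm:reduction}
Suppose there is a $k$-local clock of speed $\nu$ and spread $\beta$ on
$n\ge\max\{2k,6\}$ qubits. Then for $\eps\le\eps_0$, every intolerant tester on $n$
or more qubits with success probability $2/3$ has
\[
T=\bOm{\min\left\{\frac{\sqrt\nu}\eps,\ \frac\nu{\beta\eps^2}\right\}}.
\]
\end{lemma}
\begin{proof}
A tester on more qubits can be run on $H\otimes I$, so we may work with exactly
$n$. Draw $g\sim\abs\varphi^2$, and independently draw $G$ as in \cref{fact:gue}.
Except with probability $0.01$, the $k$-local Hamiltonian $L(g)$ has norm at most
$1/2$. Hence $\E a(L(g))\le1/3+0.01$.

Except with probability $0.01$, we also have $\norm{2\eps G}_\infty\le1/2$. A random
Pauli has $n/4$ identity factors on average, so at least half of all Paulis have
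weight greater than $n/2\ge k$. Thus $\norm{G_{>k}}_2^2$ has mean at least $1/2$
and variance at most $2/d^2$. By Chebyshev's inequality it is at least $1/4$,
except with probability $32/d^2<0.01$. So with probability at least $0.97$, the
matrix $L(g)+2\eps G$ is a valid input that is $\eps$-far from being $k$-local.
Hence $\E a(L(g)+2\eps G)\ge2/3-0.03$.

The function $a$ has bounded derivatives of every order, and each Pauli
coefficient of $\sqrt sG$ has variance $s/d^2$. The heat equation and
\cref{lm:laplacian}, applied with $V=\sqrt sG$, give
\[
\frac14\le\E a(L(g)+2\eps G)-\E a(L(g))
=\frac12\int_0^{4\eps^2}\E(\cD a)(L(g)+\sqrt sG)\,ds
\le\frac{192\,\eps^2\,T(T+z)}\nu.
\]
So either $T^2$ or $Tz$ is $\Omega(\nu/\eps^2)$, and $z=O(\beta)$.
\end{proof}

\subsection{Two Constructions}

Our first clock has speed comparable to its spread, which is what we need to reach
$1/\eps^2$.

\largethm*
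\begin{proof}
If $k\le2$ or $\eps>\eps_0$, the bound $\Omega(1/\eps)$ suffices. Otherwise take
$2k$ qubits, split into two blocks of $k$. Let $\cI$ consist of the non-identity
Paulis supported inside a single block, and let $c_P=2^{-k-1}$. On the two copies
of block $i$, let $\Phi_i$ be the projector onto the maximally entangled state and
let $\swap_i$ be the swap. By \cref{eq:swap},
\[
Q=2^{k-1}(\Phi_1+\Phi_2)-2^{-k}I,\qquad Q'=\tfrac12(\swap_1+\swap_2)-2^{-k}I\preceq I.
\]
Both $\Phi_i$ are diagonal in the Bell basis, and each $\ket P$ with
$P\in\cI\cup\{I\}$ is fixed by at least one of them. So
$\Phi_1+\Phi_2\succeq\Pi_\cI$, and we have a clock of speed $\nu=2^{k-1}$.

The matrix $\sum_{P\in\cI}c_P^{1/2}\gamma_PP$ is $2^{(k-1)/2}$ times the sum of the
traceless parts of two GUE matrices, one on each block. By \cref{fact:gue},
$\beta=O(2^k)$. Now apply \cref{lm:reduction}.
\end{proof}

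The optimal clock comes from a Chebyshev polynomial. We need a multilinear version
of it, accurate enough that the sign conditions survive. Let $\bar e_j$ be the
$j$th elementary symmetric polynomial in $n$ variables, divided by $\binom nj$.

\begin{lemma}
\label{lm:multilinear}
Let $\ell\ge1$ and $n\ge100\ell^4$. Write $f(\rho)=\cT_\ell(3\rho)=\sum_wf_w\rho^w$,
and let $F=\sum_wf_w\bar e_w$. If $x\in[-1,1]^n$ has mean $\rho$, then
\[
\abs{F(x)-f(\rho)}\le\tfrac12\max\{1,\abs{f(\rho)}\}.
\]
\end{lemma}
\begin{proof}
Let $y_i=x_i-\rho$, so that $\sum_iy_i=0$ and $\sum_iy_i^2\le n$. Since
$\bar e_w(x)=\sum_j\binom wj\rho^{w-j}\bar e_j(y)$ and $\bar e_1(y)=0$,
\[
F(x)-f(\rho)=\sum_{j=2}^\ell\frac{f^{(j)}(\rho)}{j!}\,\bar e_j(y).
\]
For complex $\omega$, the AM--GM inequality gives
$\prod_i\abs{1+\omega y_i}^2\le(1+\abs\omega^2)^n$. Cauchy's estimate on the circle
$\abs\omega^2=j/n$ then yields $\binom nj\abs{\bar e_j(y)}\le(en/j)^{j/2}$. Using
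$\binom nj\ge(n/j)^j$ and $j^{j/2}\le j!$, we obtain
$\abs{\bar e_j(y)}\le j!\,(e/n)^{j/2}$. By \cref{fact:markov}, the $j$th term above
is at most $\big(3\ell^2\sqrt{e/n}\big)^j\max\{1,\abs{f(\rho)}\}$ in absolute value.
Since $3\ell^2\sqrt{e/n}<1/2$, summing over $j\ge2$ proves the claim.
\end{proof}

\lowerthm*
\begin{proof}
If $3^{-k}>\eps_0$, then $k$ is bounded by an absolute constant and the bound
$\Omega(1/\eps)$ suffices. Otherwise $\eps\le\eps_0$, and by \cref{lm:reduction} it
is enough to build a clock on $n=100k^4$ qubits. Let $\ell\in\{k-1,k\}$ be odd, and
take $f$ and $F$ from \cref{lm:multilinear}. Let $\cI$ consist of the Paulis of odd
weight at most $\ell$, and for $\abs P=w$ set
\[
c_P=\frac23\cdot\frac{f_w}{3^w\binom nw}.
\]
On the two copies of qubit $i$, let
\[
\sigma_i=\tfrac13(X\otimes X-Y\otimes Y+Z\otimes Z),\qquad
\sigma_i'=\tfrac13(X\otimes X+Y\otimes Y+Z\otimes Z).
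\]
Then $Q=\frac23F(\sigma_1,\dots,\sigma_n)$ and
$Q'=\frac23F(\sigma_1',\dots,\sigma_n')$.

The eigenvalues of $\sigma_i'$ are $1/3$ and $-1$. Since $\ell$ is odd,
$f(\rho)\le1$ for all $\rho\le1/3$. So \cref{lm:multilinear} gives $F\le3/2$ on
$\{1/3,-1\}^n$, and $Q'\preceq I$.

On $\ket P$, the operator $\sigma_i$ has eigenvalue $1$ if $P_i=I$ and $-1/3$
otherwise. The mean of these eigenvalues is $\rho=1-4\abs P/(3n)\ge-1/3$. Hence
$f(\rho)\ge-1$, and by \cref{lm:multilinear} the eigenvalue of $Q$ on $\ket P$ is at
least $-1$. If $\abs P\le\ell$, then $3\rho\ge3-4\ell/n$. Every root of $\cT_\ell$
is at distance at least $2$ from $3$, so in this case
\[
f(\rho)\ge(1-2\ell/n)^\ell\,\cT_\ell(3)\ge0.98\,\cT_\ell(3)>1,
\]
and the eigenvalue is at least $f(\rho)/3\ge\cT_\ell(3)/4$. We therefore have a
clock of speed $\nu=\cT_\ell(3)/4$, which is $\Theta((1+\sqrt2)^{2k})$ by
\cref{eq:silver}.

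It remains to bound the spread. The alternating signs of the coefficients give
$\sum_w\abs{f_w}=\abs{\cT_\ell(3i)}\le(3+\sqrt{10})^k$. So by \cref{fact:series},
\[
\beta\le2\ln(2d)\sum_{P\in\cI}\abs{c_P}=\bO{k^4(3+\sqrt{10})^k}.
\]
Since $3+\sqrt{10}<3(1+\sqrt2)$ and $\eps\le3^{-k}$, we have
$\eps\beta=O(\sqrt\nu)$. Both terms in \cref{lm:reduction} are then
$\Omega(\sqrt\nu/\eps)=\Omega((1+\sqrt2)^k/\eps)$.
\end{proof}

\end{document}
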